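# ON A LEAST SQUARES FORMULATION OF MONOTONE LINEAR COMPLEMENTARITY PROBLEMS WITH POLYNOMIAL GAUSS-NEWTON COMPLEXITY FROM EVERY STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a continuously differentiable, overdetermined system of equations that is equivalent to the complementarity problem and involves the problem only through the pair $(x,F(x))$. For every monotone linear problem and every starting point in $\mathbb R^n$, each Gauss-Newton iteration with Armijo line search multiplies the merit function by at most $1-c/\sqrt n$, where $c>0$ depends only on the line search parameters. If the problem is solvable, infeasibility and complementarity gap fall below $\varepsilon\le 1/2$ within $O(\sqrt n\log(R(1+r_0)/\varepsilon))$ iterations. Here $r_0$ is the initial residual and $R$ measures the size of a solution, which the method need not know. The equations come from Nash's embedding theorem and are not given in closed form. The merit function and the Gauss-Newton subproblem, however, are explicit up to a concave maximization in two variables, which we assume to be solved exactly. The bound extends to monotone linear semidefinite problems. In contrast, if arbitrary locally Lipschitzian equations in $(x,F(x))$ are appended to the Fischer-Burmeister system, Levenberg-Marquardt descent methods can need $2^{n-2}$ iterations to halve the residual.

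**Keywords:** Complementarity problems, nonlinear least squares, merit functions, Gauss-Newton method, polynomial complexity.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

We call (1) a *monotone linear problem* if $F(x)=Mx+q$ with a positive semidefinite, not necessarily symmetric, matrix $M$. This class contains the optimality conditions of linear and convex quadratic programs.

A standard approach replaces (1) by the square system $\Phi_{FB}(x)=0$ with components $\phi_{FB}(x_i,F_i(x))$, where $\phi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$ is the Fischer-Burmeister function [6]. Kanzow and Petra [8] observed that this system responds only weakly to the gap $x^TF(x)$. They appended the equations $(x_i)_+(F_i(x))_+=0$ and applied a Levenberg-Marquardt method to the resulting least squares problem. Their method was more robust in experiments, but its theory was essentially that of the square system. They ended by proposing general overdetermined reformulations and left the choice of the equations open.

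This raises the question of how much a well-chosen overdetermined system can achieve. Reformulation methods are attractive because they start anywhere, descend on one fixed merit function and carry nothing but $x^k$ from one iteration to the next. The polynomial bounds in the literature concern methods of another kind. Interior-point methods need $O(\sqrt n\log(1/\varepsilon))$ iterations from a suitable interior point [9]. This order is also the one obtained for monotone problems in the recent work [10]. Among smoothing methods, the bound in [3] grows polynomially with a condition number of $M$, the method in [17] keeps its iterates positive, and the method in [4] follows a path by means of a separate parameter.

We show that a fixed least squares formulation attains the interior-point bound from every starting point. For $z=(x,y)\in\mathbb R^{2n}$, we measure the violation of the complementarity conditions by

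$$r(z):=\max\{0,\ -x_1,\dots,-x_n,\ -y_1,\dots,-y_n,\ x^Ty\}.$$

For $\tau>0$ with $\tau r(z)<1$, put $\theta:=1-\tau x^Ty$ and define $2n$ pairs of positive numbers by

$$(\bar x_i,\bar y_i):=\begin{cases}(1+\tau x_i,\ 1+\tau y_i), & i=1,\dots,n,\\ (\tau/n,\ \theta), & i=n+1,\dots,2n.\end{cases}$$

The first $n$ pairs account for feasibility and the last $n$, which are identical, for the gap. Let $w_i:=\bar x_i\bar y_i$, and write $w_0:=\tau\theta/n$ for the common value of the last $n$ products. With $\psi(t):=te^{-1/t}$ for $t>0$ and $\psi(t):=0$ otherwise, set

$$P(z,\tau,m):=\log w_0+m-\frac1{\sqrt n}\sum_{i=1}^{2n}\psi(m-\log w_i),\qquad f(z):=\sup_{\tau,m}P(z,\tau,m), \tag{2}$$

where $m$ ranges over $\mathbb R$. Maximizing over $m$ produces a smooth substitute for $\log w_0+\min_i\log w_i$. Our merit function is

$$\Psi(x):=\tfrac12\exp\big(-6f(x,F(x))\big). \tag{3}$$

We will write $\Psi=\frac12\|\Phi\|^2$ with $\Phi(x)=G(x,F(x))$, where $G:\mathbb R^{2n}\to\mathbb R^{8n+2}$ depends only on $n$. This formulation has the following properties:

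- For monotone $F$, every stationary point of $\Psi$ solves (1). For monotone linear problems, the level sets of $\Psi$ are convex.
- For monotone linear problems, every damped Gauss-Newton step multiplies $\Psi$ by at most $1-c/\sqrt n$, with $c$ independent of $n$, $M$, $q$ and the current point.
- If such a problem has a solution $x^*$, this yields a polynomial iteration bound. Apart from the initial residual, the data enter only through $\log R(x^*)$, where $R(x^*):=1+\|x^*\|_1+\|F(x^*)\|_1$. No strict feasibility or regularity is required.

Overdetermination is used to prescribe the merit function and the Gauss-Newton matrix separately. The first is fixed by $\|\Phi\|$. The second also depends on the derivative of $\Phi/\|\Phi\|$, and Nash's theorem [13] allows this unit vector to induce any smooth Riemannian metric. The unit vector is not explicit, but the algorithm never evaluates it.

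Several ingredients come from interior-point theory. The pair $(\tau,\theta)$ is modelled on the homogeneous embeddings of [18, 2], and shifted constraints were used for warm starts in [7]. Potentials based on the smallest product appear in [16], and one-sided measures of centrality in [1]. Lemma 2.3 adapts the basic estimate of [9]. Our contribution is a function that combines these ideas, is defined on the whole space, vanishes at every solution including the degenerate ones, and retains the rate $1-c/\sqrt n$ at every point.

Section 2 constructs $\Phi$ and studies $\Psi$. Section 3 contains the algorithm and its complexity. Section 4 treats semidefinite problems and shows that appending locally Lipschitzian equations in $(x,F(x))$ to $\Phi_{FB}$ cannot give the same bound. Section 5 discusses what remains open.

Regarding notation, $\|\cdot\|$ is the Euclidean or Frobenius norm. We put $\mathcal C:=\{z\mid r(z)=0\}$ and $\Omega:=\mathbb R^{2n}\setminus\mathcal C$, so that $x$ solves (1) if and only if $(x,F(x))\in\mathcal C$. For functions of $z$, we write $r(x)$ instead of $r(x,F(x))$, and so on. Finally, let

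$$\chi(z):=\min\Big\{1,\ r(z)+\min_{i\le n}\max\{|x_i|,|y_i|\}\Big\}\ \ge\ \min\{1,r(z)\}.$$

## 2 Properties of Φ and Ψ

The function $\psi$ is infinitely differentiable. For $t>0$ and $s=1/t$, we have $\psi'(t)=(1+s)e^{-s}$ and $\psi''(t)=s^3e^{-s}$. Hence

$$\psi(t)\ge\max\{0,t-1\},\qquad 0\le\psi'\le1,\qquad 0\le\psi''\le2,\qquad \psi'(1)=2/e. \tag{4}$$

On $\mathcal C$, we have $\theta=1$ and $f=+\infty$, as one sees by taking $m=0$ and $\tau\to\infty$. Our first result describes $f$ on $\Omega$.

**Lemma 2.1** *Let $z\in\Omega$.*

*(a) The supremum in (2) is attained at a unique pair $(\tau,m)$. This pair and $f$ are infinitely differentiable functions on $\Omega$.*

*(b) At this pair, the numbers $b_i:=\psi'(m-\log w_i)/\sqrt n$ are nonnegative and satisfy $\sum_{i=1}^{2n}b_i=1$.*

*(c) With $\theta$ evaluated at this pair, we have*

$$\frac{n^2r(z)^2}{e\,\theta^2}\ \le\ e^{-f(z)}\ \le\ \frac{32\,n^2r(z)^2}{\chi(z)}. \tag{5}$$

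**Proof.** (a), (b) Let $a$ be the mean of the $2n$ numbers $\log w_i$. By (4),

$$P\le\log w_0+m-\alpha(m-1-a)\qquad\text{for }\alpha=0,1,2.$$

All $w_i$ are bounded above for $\tau\in(0,1/r(z))$, and $a\to-\infty$ at both ends of this interval. On an upper level set of $P(z,\cdot,\cdot)$, the choices $\alpha=0$ and $\alpha=2$ therefore bound $m$, while $\alpha=1$ keeps $\tau$ away from the ends. Thus a maximizer exists. The condition $\partial P/\partial m=0$ is statement (b).

Each $\log w_i$ is concave in $\tau$, and $\psi$ is convex and nondecreasing. Hence $P-\log\tau$ is concave in $(\tau,m)$, so the Hessian of $P$ is negative in every direction with a nonzero $\tau$-component. At a maximizer, (b) gives $m>\log w_i$ for some $i$, whence $\partial^2P/\partial m^2<0$. The Hessian is therefore negative definite there. Uniqueness follows from concavity, and smoothness from the implicit function theorem.

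(c) The last $n$ terms of the sum in (2) and (4) give

$$f(z)\le2\log w_0+1. \tag{6}$$

Since $w_0<\theta/(nr)$, the first inequality follows. For the second, consider $\tau=1/(2r)$. Then $\theta\ge1/2$, and every coordinate satisfies $1+\tau z_j\ge\max\{1/2,\ \tau(r+|z_j|)/2\}$. Hence $w_0\ge\tau/(2n)$ and $\min_iw_i\ge\tau\chi/(4n)$. The choice $m=\min_i\log w_i$ yields $e^f\ge\tau^2\chi/(8n^2)$. □

From now on, $\tau,m,\theta,w_i$ and $b_i$ refer to the maximizer at the point $z\in\Omega$ under consideration. Given $h=(h^x,h^y)\in\mathbb R^{2n}$ and $\omega\in\mathbb R$, let $u_i$ and $v_i$ be the derivatives of $\log\bar x_i$ and $\log\bar y_i$ when $(z,\tau)$ moves in the direction $(h,\tau\omega)$. Thus

$$u_i=\frac{\tau(h_i^x+\omega x_i)}{\bar x_i},\qquad v_i=\frac{\tau(h_i^y+\omega y_i)}{\bar y_i}\qquad(i\le n),$$

$$u_i=\omega,\qquad v_i=v_0:=-\frac{\tau}{\theta}\big(x^Th^y+y^Th^x+\omega x^Ty\big)\qquad(i>n).$$

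Since $\partial P/\partial\tau=\partial P/\partial m=0$, we have, for every $\omega$,

$$\nabla f(z)^Th=\omega+v_0+\sum_{i=1}^{2n}b_i(u_i+v_i). \tag{7}$$

Moreover,

$$\sum_{i=1}^{2n}w_iu_iv_i=\tau^2(h^x+\omega x)^T(h^y+\omega y)+\tau\theta\omega v_0=\tau^2(h^x)^Th^y. \tag{8}$$

We now define

$$N(h,\omega)^2:=\frac1n\sum_{i=1}^{2n}\Big(1+\frac{w_i}{w_0}\Big)(u_i^2+v_i^2),\qquad \|h\|_z:=\min_{\omega}N(h,\omega). \tag{9}$$

The quadratic form $N^2$ is positive definite in $(h,\omega)$. Hence $\|\cdot\|_z^2$ is positive definite and depends smoothly on $z$, so it is a Riemannian metric on $\Omega$. From (7) and Lemma 2.1 (b), we obtain

$$|\nabla f(z)^Th|\le3\sqrt n\,\|h\|_z, \tag{10}$$

because the left-hand side is at most $2\max_i|u_i+v_i|\le2\sqrt{2n}\,N(h,\omega)$.

The next two lemmas are the core of the analysis. The first bounds the curvature of $f$ in this metric.

**Lemma 2.2** *If $z\in\Omega$ and $\|h\|_z\le1/(6\sqrt n)$, then*

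$$f(z+h)\ge f(z)+\nabla f(z)^Th-20\sqrt n\,\|h\|_z^2.$$

**Proof.** Put $g(w):=\psi(m-\log w)$. By (4), $g''(w)\le3/w^2$, so $g+3\log$ is concave. For $|t|\le1/2$, we have $t-\log(1+t)\le t^2$ and therefore

$$g(w(1+t))\le g(w)-\psi'(m-\log w)\,t+3t^2.$$

The function $(\xi,\zeta)\mapsto g(w(1+\xi)(1+\zeta))$ is convex. Writing $(\xi,\zeta)$ as the midpoint of $(2\xi,0)$ and $(0,2\zeta)$, we find for $|\xi|,|\zeta|\le1/4$ that

$$g\big(w(1+\xi)(1+\zeta)\big)\le g(w)-\psi'(m-\log w)(\xi+\zeta)+6(\xi^2+\zeta^2). \tag{11}$$

Choose $\omega$ with $N:=N(h,\omega)=\|h\|_z$. The last $n$ terms in (9) show that $|\omega|\le N/\sqrt2$. Hence $s:=1/(1-\omega)$ satisfies $0<s\le8/7$ and $|s-1|\le N$. By (8) and (9), the number

$$\kappa:=\frac{\tau(h^x)^Th^y}{\theta}=\frac1{nw_0}\sum_{i=1}^{2n}w_iu_iv_i$$

satisfies $|\kappa|\le N^2/2\le N/12$.

Using $s=1+s\omega$, we see that the pairs belonging to $(z+h,s\tau)$ are $(\bar x_i(1+\xi_i),\bar y_i(1+\zeta_i))$, where

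$$\xi_i=su_i,\qquad \zeta_i=sv_i\quad(i\le n),\qquad \zeta_i=s(v_0-\kappa)\quad(i>n).$$

These numbers satisfy

$$S:=\sum_{i=1}^{2n}(\xi_i^2+\zeta_i^2)\le s^2n(N+|\kappa|)^2\le2nN^2<\tfrac1{16}.$$

In particular, the new pairs are positive, so $s\tau$ is admissible at $z+h$, and (11) applies. Consequently,

$$f(z+h)-f(z)\ \ge\ P(z+h,s\tau,m)-P(z,\tau,m)\ \ge\ \xi_{2n}+\zeta_{2n}+\sum_{i=1}^{2n}b_i(\xi_i+\zeta_i)-\frac Sn-\frac{6S}{\sqrt n}.$$

By (7) and (10), the linear terms on the right equal

$$s\nabla f(z)^Th-s\kappa\Big(1+\sum_{i>n}b_i\Big)\ \ge\ \nabla f(z)^Th-3\sqrt nN^2-2N^2.$$

The two terms containing $S$ contribute at least $-14\sqrt nN^2$. □

The second lemma bounds the slope of $f$ from below along every monotone subspace.

**Lemma 2.3** *Let $z\in\Omega$, and let $M$ be positive semidefinite. Then there is a vector $h=(d,Md)\ne0$ with $\nabla f(z)^Th\ge\frac14\|h\|_z$.*

**Proof.** For $h=(d,Md)$ and any $\omega$, the sum in (8) is nonnegative. Hence

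$$\sum_{i=1}^{2n}w_i(u_i^2+v_i^2)\le\sum_{i=1}^{2n}w_i(u_i+v_i)^2. \tag{12}$$

It follows that the linear mapping $(d,\omega)\mapsto(u_i+v_i)_{i=1}^{n+1}$ is injective, and thus bijective, on $\mathbb R^{n+1}$. Let $w_j$ be the smallest of the products. Since the last $n$ pairs coincide, we can choose $(d,\omega)$ such that

$$u_i+v_i=b_iw_j/w_i\qquad(i=1,\dots,2n).$$

Put $\delta:=\sum_ib_i^2w_j/w_i$. Then (7) gives $\nabla f(z)^Th\ge\delta$. The right-hand side of (12) equals $w_j\delta$, and $1+w_i/w_0\le2w_i/w_j$. Therefore $\|h\|_z^2\le2\delta/n$.

If $m-\log w_j\ge1$, then $\delta\ge b_j^2\ge4/(e^2n)$ by (4). Otherwise, every $i$ with $b_i>0$ satisfies $w_i<e^m<ew_j$, so that $\delta\ge\sum_ib_i^2/e\ge1/(2en)$. In both cases $\delta\ge1/(6n)$. Hence $h\neq0$ and $\|h\|_z^2\le12\delta^2$, which proves the claim. □

We now turn $f$ and the metric (9) into a system of equations. We use Nash's theorem [13] in the following form: every smooth Riemannian manifold of dimension $k$, compact or not, has a continuously differentiable isometric embedding into $\mathbb R^{2k+1}$.

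**Theorem 2.4** *There is a continuously differentiable mapping $G:\mathbb R^{2n}\to\mathbb R^{8n+2}$ with zero set $\mathcal C$ such that*

$$\|G(z)+G'(z)h\|^2=e^{-6f(z)}\Big[\big(1-3\nabla f(z)^Th\big)^2+\|h\|_z^2\Big] \tag{13}$$

*for all $z\in\Omega$ and $h\in\mathbb R^{2n}$.*

**Proof.** Let $\ell:=4n+1$. By Nash's theorem, there is a continuously differentiable $V:\Omega\to\mathbb R^\ell$ with $\|V'(z)h\|=\|h\|_z$. Define

$$U:=\ell^{-1/2}\big(\cos(\sqrt\ell\,V_j),\ \sin(\sqrt\ell\,V_j)\big)_{j=1}^\ell .$$

Then $\|U\|=1$, $U^TU'=0$ and $\|U'(z)h\|=\|h\|_z$. Set $G:=e^{-3f}U$ on $\Omega$ and $G:=0$ on $\mathcal C$. The product rule gives (13).

It remains to prove continuous differentiability at the points of $\mathcal C$. Let $z\in\Omega$ vary in a bounded set with $r=r(z)\le1$. The constants below depend only on this set and on $n$. By (5), $e^{-f}=O(r)$ and thus $\|G(z)\|=O(r^3)$. Since $r$ is locally Lipschitzian, $G$ has derivative zero on $\mathcal C$. We show that $\|G'(z)\|=O(r)$.

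All $\bar x_i$ and $\bar y_i$ are $O(1/r)$. From $x^Ty\ge-r\|z\|_1$, we get $\theta\le1+\|z\|_1$ and $w_0=O(1/r)$. The inequalities $e^m\ge e^f/w_0$ and (6) now show that $e^m$ and $w_0$ are bounded away from zero. Formula (7) with $h=0$ and $\omega=1$ gives

$$\frac1\theta+\sum_{i=1}^nb_i\Big(\frac1{\bar x_i}+\frac1{\bar y_i}\Big)\le4.$$

Let $i\le n$. If $m-\log w_i\ge1$, then $b_i\ge2/(e\sqrt n)$, and so $1/\bar x_i=O(1)$. Otherwise $w_i\ge e^{m-1}$, and so $1/\bar x_i=\bar y_i/w_i=O(1/r)$. The same holds for $1/\bar y_i$.

For $\|h\|=1$ and $\omega=0$, it follows that $u_i^2$, $v_i^2$, $w_iu_i^2$ and $w_iv_i^2$ are $O(r^{-4})$ for $i\le n$, and that $v_0=O(1/r)$. Hence $\|h\|_z=O(r^{-2})$. By (10), $\|G'(z)h\|\le e^{-3f}(9\sqrt n+1)\|h\|_z=O(r)$. □

We fix such a mapping $G$ and put

$$\Phi(x):=G(x,F(x)).$$

Then $\frac12\|\Phi\|^2$ is the function $\Psi$ from (3). The following result may be compared with [8, Theorem 2.7].

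**Theorem 2.5** *The mappings $\Phi$ and $\Psi$ are continuously differentiable and vanish exactly at the solutions of (1). Furthermore:*

*(a) If $\nabla\Psi(x)=0$ and $F'(x)$ is positive semidefinite, then $x$ solves (1).*

*(b) If $F$ is monotone and $x^*$ solves (1), then $\theta(x)\le R(x^*)$ for all $x$.*

*(c) If $F$ is monotone and there is an $\hat x>0$ with $F(\hat x)>0$, then the level sets of $\Psi$ are compact.*

*(d) For a monotone linear problem, the level sets of $\Psi$ are convex.*

**Proof.** The first assertion follows from Theorem 2.4, and (a) from Lemma 2.3.

(b) Let $y=F(x)$ and $y^*=F(x^*)$. Monotonicity gives

$$x^Ty\ge x^Ty^*+y^Tx^*\ge-r(x)\big(R(x^*)-1\big).$$

Now use $\tau r(x)<1$.

(c) Let $\hat z=(\hat x,\hat y)=(\hat x,F(\hat x))$. Monotonicity gives

$$\hat y^Tx+\hat x^Ty\le x^Ty+\hat x^T\hat y. \tag{14}$$

If $r(x)\ge1$, this implies $\theta(x)\le1+\|\hat z\|_1+\hat x^T\hat y$. By (5), $r$ is therefore bounded on each level set. So $x$ and $y$ are bounded below there, and (14) bounds them above.

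(d) In the variables $(\xi,\tau)=(\tau x,\tau)$, all $\bar x_i$ and $\bar y_i$ are affine, except for $\theta=1-q^T\xi-\xi^TM\xi/\tau$, which is concave. Hence $P$ is concave in $(\xi,\tau,m)$. For $c\in\mathbb R$, the set $\{x\mid f(x)\ge c\}$ is the image of the convex set $\{P\ge c\}$ under $(\xi,\tau,m)\mapsto\xi/\tau$, and this mapping preserves convexity. The zero set of $\Psi$ is the intersection of these sets. □

## 3 Algorithm and Convergence

We apply Algorithm 3.1 of [8] to $\Phi$. The Levenberg-Marquardt parameter is zero, as in the experiments reported there, and the stopping test uses the residual $r$.

**Algorithm 3.1** (Gauss-Newton Method)

(S.0) Choose $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\varepsilon\ge0$ and $x^0\in\mathbb R^n$. Put $k:=0$.

(S.1) If $r(x^k)\le\varepsilon$, stop.

(S.2) With $H_k:=\Phi'(x^k)$, solve $H_k^TH_kd^k=-\nabla\Psi(x^k)$.

(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

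$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\,\nabla\Psi(x^k)^Td^k. \tag{15}$$

Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

By (13), $H_k$ has full column rank whenever $x^k$ is not a solution, and $d^k$ is obtained from

$$\min_{d,\omega}\ \big(1-3\nabla f(z)^Th\big)^2+N(h,\omega)^2,\qquad z=(x^k,F(x^k)),\quad h=(d,F'(x^k)d). \tag{16}$$

This is a linear least squares problem with $n+1$ unknowns and $2n+3$ distinct rows. Its matrix consists of row scalings of $I$ and $F'(x^k)$, bordered by three rows and one column. The embedding $V$ occurs neither here nor in (15), so the iterates do not depend on it. Evaluating $\Psi$ requires maximizing the concave function $P$ over two variables, and each value of $P$ costs $O(n)$ operations. We count iterations and assume that these computations are exact.

Suppose that $F'(x^k)$ is positive semidefinite. Let $\gamma$ be the maximum of $3\nabla f(z)^Th$ over all $h=(d,F'(x^k)d)$ with $\|h\|_z=1$. Lemma 2.3 gives $\gamma\ge3/4$. The solution $h^k$ of (16) is the maximizing vector multiplied by $\gamma/(1+\gamma^2)$. With $p:=\gamma^2/(1+\gamma^2)$, we therefore have

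$$3\nabla f(z)^Th^k=p\in\big[\tfrac9{25},1\big),\qquad \|h^k\|_z^2=p(1-p),\qquad \nabla\Psi(x^k)^Td^k=-2p\,\Psi(x^k). \tag{17}$$

We begin with global convergence, for which $F$ may be nonlinear.

**Theorem 3.2** *If $F$ is monotone, then Algorithm 3.1 is well defined. If it generates an infinite sequence, every accumulation point solves (1).*

**Proof.** By (17), $d^k$ is a descent direction, so the line search terminates. Suppose that an accumulation point is not a solution. Near this point, the Gauss-Newton direction is a continuous function of $x$, and the directional derivative in (17) is bounded away from zero. Since $\nabla\Psi$ is continuous, there are a neighbourhood of the point and a number $\bar t>0$ such that (15) holds there for all $t\le\bar t$. Each of the infinitely many iterates in this neighbourhood then decreases $\Psi$ by at least a fixed positive amount. This contradicts $\Psi\ge0$. □

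We come to the main result.

**Theorem 3.3** *Consider any monotone linear problem and any $x^0\in\mathbb R^n$ with $r(x^0)>\varepsilon$. The iterates of Algorithm 3.1 have the following properties:*

*(a) Every step satisfies*

$$\Psi(x^{k+1})\le\Big(1-\frac{\sigma\beta}{140\sqrt n}\Big)\Psi(x^k).$$

*(b) If $x^*$ is any solution of (1), then*

$$r(x^k)\le\frac{10\,R(x^*)}{\sqrt{\chi(x^0)}}\ \exp\Big(-\frac{\sigma\beta\,k}{1680\sqrt n}\Big)\ r(x^0).$$

*(c) Let $\varepsilon>0$, $R\ge1$ and*

$$\bar k:=\left\lceil\frac{1680\sqrt n}{\sigma\beta}\ \log\frac{10\,R\,r(x^0)}{\varepsilon\sqrt{\chi(x^0)}}\right\rceil .$$

*Either the algorithm stops within $\bar k$ iterations, or $\theta(x^{\bar k})>R$. In the second case, (1) has no solution with $R(x^*)\le R$.*

**Proof.** (a) Let $0<t\le1/(100\sqrt n)$. Since $F$ is affine, the point $x^k+td^k$ corresponds to $z+th^k$. By (17), $\|th^k\|_z\le t/2$, so Lemma 2.2 applies. Using $1-p\le16/25$, we obtain

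$$6\big(f(z+th^k)-f(z)\big)\ge2pt-120\sqrt n\,t^2p(1-p)\ge1.2\,pt.$$

Since $pt\le1/100$, this gives

$$\Psi(x^k+td^k)\le e^{-1.2pt}\,\Psi(x^k)\le(1-pt)\Psi(x^k)\le(1-2\sigma pt)\Psi(x^k).$$

By (17), this is condition (15). Hence $t_k\ge\beta/(100\sqrt n)$. Applying (15) with $t=t_k$ and using $p\ge9/25$ proves (a).

(b), (c) Recall that $e^{-f}=(2\Psi)^{1/6}$. We use the first inequality of (5) at $x^k$ and the second at $x^0$ to get

$$r(x^k)^2\le32e\ \theta(x^k)^2\ \frac{r(x^0)^2}{\chi(x^0)}\Big(\frac{\Psi(x^k)}{\Psi(x^0)}\Big)^{1/6}.$$

Since $32e<100$, statement (a) yields the inequality in (b) with $\theta(x^k)$ in place of $R(x^*)$. Both assertions now follow from Theorem 2.5 (b). □

We always have $r/\sqrt\chi\le1+r$ on $\Omega$, which gives the bound in the abstract. A solvable problem with rational data of encoding length $L$ has a solution with $R(x^*)\le2^{O(L)}$. From any starting point of norm $2^{O(L)}$, the accuracy $2^{-L}$ is thus reached in $O(\sqrt nL)$ iterations. Statement (b) also rewards a good starting point: if $\chi(x^0)$ is not small, the accuracy enters the iteration count only through the ratio $r(x^0)/\varepsilon$.

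A small residual means that $x$ is close to a solution. Indeed, Mangasarian and Shiau [11] proved that, for every solvable monotone linear problem with solution set $\mathcal S$, there is a constant $C$ such that

$$\operatorname{dist}(x,\mathcal S)\le C\big(r(x)+\sqrt{r(x)}\big)\qquad\text{for all }x\in\mathbb R^n. \tag{18}$$

Since $\Phi'$ vanishes at the solutions, we claim no fast local convergence for Algorithm 3.1 itself. But Theorem 3.3 (a) holds at every point, so the algorithm can safeguard any other method. Consider the full Levenberg-Marquardt step of [8], with the norm of the gradient of the merit function used there as its parameter; the step is zero if this gradient vanishes. Let $\hat x^k$ be the result of three such steps from $x^k$. The *combined method* takes $x^{k+1}:=\hat x^k$ if $\Psi(\hat x^k)\le\frac12\Psi(x^k)$, and performs (S.2) and (S.3) otherwise.

**Corollary 3.4** *Theorem 3.3 holds for the combined method. Suppose, in addition, that the monotone linear problem has an R-regular solution $x^*$ in the sense of [8], possibly degenerate, and that the method does not stop. Then $x^k\to x^*$, and eventually only the quadratically convergent steps of [8] are taken.*

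**Proof.** Statement (a) of Theorem 3.3 remains true, and (b) and (c) were derived from (a) and properties of $\Psi$ alone. An R-regular solution is isolated and $\mathcal S$ is convex, so $\mathcal S=\{x^*\}$. Hence $x^k\to x^*$ by (18).

The proof of [8, Theorem 3.3] shows that a full step from a point $x$ near $x^*$ ends at distance $O(\|x-x^*\|^2)$ from $x^*$. Thus $\|\hat x^k-x^*\|=O(\|x^k-x^*\|^8)$. By (5) and (18), there are $c_1,c_2>0$ with

$$c_1\|x-x^*\|^{24}\le\Psi(x)\le c_2\|x-x^*\|^6$$

near $x^*$. Therefore $\Psi(\hat x^k)/\Psi(x^k)\to0$. □

## 4 Extension to Semidefinite Problems and Comparison with Fischer-Burmeister Formulations

### 4.1 Extension to Semidefinite Problems

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices with the trace inner product, and let $\nu:=n(n+1)/2$. Suppose that $z:\mathbb R^\nu\to\mathbb S^n\times\mathbb S^n$ is affine and injective, and that any two points of its range satisfy $\langle X-X',Y-Y'\rangle\ge0$. The *monotone linear semidefinite complementarity problem* asks for a point of this range at which

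$$r(X,Y):=\max\{0,\ -\lambda_{\min}(X),\ -\lambda_{\min}(Y),\ \langle X,Y\rangle\}$$

vanishes. This includes the optimality conditions of semidefinite programs, where $z$ parametrizes the solutions of the primal and dual linear equations.

**Theorem 4.1** *There is a continuous mapping $G:\mathbb S^n\times\mathbb S^n\to\mathbb R^{8\nu+2}$, depending only on $n$, which has the zero set $\{r=0\}$, is continuously differentiable outside this set, and has the following property. For every monotone linear semidefinite complementarity problem, Theorem 3.3 holds for $\Phi:=G\circ z$ with the same constants, where now $\chi:=\min\{1,r\}$ and $R(x^*):=1+\operatorname{tr}X^*+\operatorname{tr}Y^*$.*

**Proof.** Put $\bar X:=I+\tau X$, $\bar Y:=I+\tau Y$ and $\theta:=1-\tau\langle X,Y\rangle$. Let $w_1\le\dots\le w_n$ be the eigenvalues of $\bar X\bar Y$, let $w_i:=w_0:=\tau\theta/n$ for $i>n$, and define $P$ and $f$ by (2). We prove the counterparts of Lemmas 2.1–2.3.

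*Step 1: the maximizer.* The function

$$\Gamma(\bar X,\bar Y,m):=\sum_{i=1}^n\psi(m-\log w_i)=\operatorname{tr}\psi\big(mI-\log(\bar X^{1/2}\bar Y\bar X^{1/2})\big)$$

is infinitely differentiable. To see that it is convex, note that for $k\le n$,

$$\sum_{i=1}^k\log w_i=\min\big\{\log\det(Z_1^T\bar XZ_1)+\log\det(Z_2^T\bar YZ_2)\ \big|\ Z_1,Z_2\in\mathbb R^{n\times k},\ Z_1^TZ_2=I\big\}. \tag{19}$$

Indeed, both sides are invariant under $(\bar X,\bar Y)\mapsto(T^{-1}\bar XT^{-T},T^T\bar YT)$, so we may assume that $\bar X=I$ and $\bar Y=\operatorname{diag}(w_i)$. Eigenvalue interlacing gives $\det(Z_2^T\bar YZ_2)\ge w_1\cdots w_k\det(Z_2^TZ_2)$. Moreover, $\det(Z_1^TZ_1)\det(Z_2^TZ_2)\ge\det(Z_1^TZ_2)^2=1$, and the first $k$ unit vectors give equality.

By (19), these partial sums are concave in $(\bar X,\bar Y)$. Hence so is $\sum_i\alpha_i\log w_i$ whenever $\alpha_1\ge\dots\ge\alpha_n\ge0$. With $\psi^*$ denoting the convex conjugate, $\Gamma$ is the supremum over such $\alpha$ of

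$$\sum_{i=1}^n\big[\alpha_i(m-\log w_i)-\psi^*(\alpha_i)\big],$$

attained at $\alpha_i=\psi'(m-\log w_i)$. Thus $\Gamma$ is convex.

The proof of Lemma 2.1 now applies. In part (c), the choice $\tau=1/(2r)$ gives $\bar X,\bar Y\succeq I/2$, so that $w_i\ge1/4\ge\tau\chi/4$ for $i\le n$.

*Step 2: the metric.* Let $W\succ0$ be the Nesterov-Todd scaling matrix [14], defined by $W\bar YW=\bar X$. Factor $W=TT^T$ so that

$$T^{-1}\bar XT^{-T}=T^T\bar YT=\Lambda:=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_n}).$$

For $h=(H^X,H^Y)$ and $\omega\in\mathbb R$, define $v_0$ as before and put

$$D_X:=\tau T^{-1}(H^X+\omega X)T^{-T},\qquad D_Y:=\tau T^T(H^Y+\omega Y)T,$$

$$A:=\Lambda^{-1/2}D_X\Lambda^{-1/2},\qquad B:=\Lambda^{-1/2}D_Y\Lambda^{-1/2}.$$

We replace $N$ in (9) by

$$nN(h,\omega)^2:=\|A\|^2+\|B\|^2+\frac{\|D_X\|^2+\|D_Y\|^2}{w_0}+2n(\omega^2+v_0^2).$$

The four matrix norms can be expressed through $\bar X$, $\bar Y$ and $W$ without $T$, so this defines a smooth metric. Identity (8) becomes

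$$\langle D_X,D_Y\rangle+nw_0\,\omega v_0=\tau^2\langle H^X,H^Y\rangle. \tag{20}$$

*Step 3: curvature.* Fix $m$, and write

$$\Gamma[E,E']:=\Gamma\big(\Lambda^{1/2}(I+E)\Lambda^{1/2},\ \Lambda^{1/2}(I+E')\Lambda^{1/2},\ m\big).$$

With $g$ as in Lemma 2.2, we have $\Gamma[E,0]=\Gamma[0,E]=\operatorname{tr}g(\Lambda(I+E)\Lambda)$. The trace of the concave function $g+3\log$ is concave on positive definite matrices. For $\|E\|\le1/2$, its gradient inequality at $\Lambda^2$ gives

$$\Gamma[E,0]-\Gamma[0,0]+\sqrt n\sum_{i=1}^nb_iE_{ii}\ \le\ 3\big(\operatorname{tr}E-\log\det(I+E)\big)\ \le\ 3\|E\|^2.$$

The midpoint argument and the convexity of $\Gamma$ then yield, for $\|E\|,\|E'\|\le1/4$,

$$\Gamma[E,E']\le\Gamma[0,0]-\sqrt n\sum_{i=1}^nb_i(E_{ii}+E'_{ii})+6\big(\|E\|^2+\|E'\|^2\big). \tag{21}$$

Since $\Gamma$ is smooth, (21) identifies its derivative. Thus (7) and (10) hold with $u_i=A_{ii}$ and $v_i=B_{ii}$ for $i\le n$.

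The proof of Lemma 2.2 now carries over. The matrices $sA$ and $sB$ replace $(\xi_i)_{i\le n}$ and $(\zeta_i)_{i\le n}$, inequality (21) replaces (11) for these indices, and (20) gives $|\kappa|\le N^2/2$.

*Step 4: slope.* For $h$ in the range of the linear part of $z$, identity (20) implies

$$\|D_X\|^2+\|D_Y\|^2+nw_0(\omega^2+v_0^2)\le\|D_X+D_Y\|^2+nw_0(\omega+v_0)^2. \tag{22}$$

Hence $(h,\omega)\mapsto(A+B,\omega+v_0)$ is a bijection onto $\mathbb S^n\times\mathbb R$. With $w_j$ and $\delta$ as in Lemma 2.3, prescribe

$$A+B=\operatorname{diag}(b_iw_j/w_i)_{i\le n},\qquad \omega+v_0=b_{2n}w_j/w_0.$$

Then the derivative of $f$ along $h$ is at least $\delta$, and the right-hand side of (22) equals $w_j\delta$. Since $\|A\|^2\le\|D_X\|^2/w_j$ and $\|B\|^2\le\|D_Y\|^2/w_j$, we get $N^2\le2\delta/n$. The estimate $\delta\ge1/(6n)$ is unchanged, so Lemma 2.3 holds.

Finally, define $G$ as in Theorem 2.4. It satisfies (13) and is continuous by (5). Monotonicity gives $\langle X,Y\rangle\ge-r(\operatorname{tr}X^*+\operatorname{tr}Y^*)$ and hence $\theta\le R(x^*)$. These are all the facts used in the proof of Theorem 3.3. □

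### 4.2 Formulations Containing the Fischer-Burmeister Equations

We return to (1). In [8], the Fischer-Burmeister equations are kept and others are added. We show that this cannot lead to Theorem 3.3 (b), however many locally Lipschitzian equations in $(x,F(x))$ are added and however they couple the indices.

Let $\lambda>0$, and let $G_B$ be any locally Lipschitzian mapping on $\mathbb R^{2n}$ that vanishes on $\mathcal C$. Put

$$\tilde G(z):=\big((\lambda\phi_{FB}(x_i,y_i))_{i=1}^n,\ G_B(z)\big),\qquad\tilde\Phi(x):=\tilde G(x,F(x)).$$

Choose $K\ge2$ such that $\lambda K$ is a Lipschitz constant of $\tilde G$ on the unit ball, and let $0<\eta\le2^{-n}/(74nK)$.

Our example is a rescaling of Murty's example for pivoting methods [12]. A linear lower bound for a damped Newton method based on the minimum function was given in [5]. Put

$$s_i(x):=-\eta x_1+x_2+\dots+x_i,\qquad c_i:=-2^{1-i}\eta,$$

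and define

$$F_1(x):=\eta^2(x_1-2),\qquad F_i(x):=s_i(x)+s_{i-1}(x)-2c_i\quad(i=2,\dots,n). \tag{23}$$

The matrix $M$ of this problem satisfies $x^TMx=s_n(x)^2\ge0$. It is lower triangular with a positive diagonal, so the solution $x^*=(2,3\eta,0,\dots,0)^T$ is unique and R-regular. If $\eta$ is the largest admissible power of two, each entry of the data has $O(n+\log K)$ bits.

**Theorem 4.2** *Let $n\ge2$ and consider problem (23). Let $x^0=0$ and $x^{k+1}=x^k+t_kd^k$, where $t_k\in[0,1]$ and*

$$(H_k^TH_k+\lambda_kI)\,d^k=-H_k^T\tilde\Phi(x^k).$$

*Here $\lambda_k\ge0$ is arbitrary, and each row of $H_k$ is a generalized gradient of the corresponding component of $\tilde\Phi$ at $x^k$. Suppose that $\|\tilde\Phi(x^k)\|\le\|\tilde\Phi(x^0)\|$ for all $k$. Then*

$$r(x^k)>\tfrac12\,r(x^0)\qquad\text{for all }k<2^{n-2}.$$

**Proof.** Put $\rho:=2K\eta^2$. The point $(0,F(0))$ is moved into $\mathcal C$ by replacing $F_1(0)=-2\eta^2$ with zero, and both points lie in the unit ball. Hence $\|\tilde\Phi(x^k)\|\le\lambda\rho$ for all $k$. Since $|\min\{a,b\}|\le2|\phi_{FB}(a,b)|$, see [15], all iterates satisfy $|\min\{x_i,F_i(x)\}|\le2\rho$. Multiplying the linear system by $d^k$ shows that $\|H_kd^k\|\le\|\tilde\Phi(x^k)\|\le\lambda\rho$.

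We claim that, for all $k$ and $i$, one of the two functions $x_i$ and $F_i(x)$ is at most $24\rho$ on the whole segment $[x^k,x^{k+1}]$. Both are at least $-2\rho$ there.

If $x_i^k=F_i(x^k)$, take the function that is smaller at $x^{k+1}$. Suppose that $x_i^k>F_i(x^k)$; the opposite case is symmetric. At $(x_i^k,F_i(x^k))$, the gradient of $\phi_{FB}$ is $-(\alpha_1,\alpha_2)$ with $0\le\alpha_1\le2$ and $\alpha_2\ge1-1/\sqrt2>1/4$. Since $\phi_{FB}$ is positively homogeneous and $F$ is affine,

$$\alpha_1x_i^{k+1}+\alpha_2F_i(x^{k+1})=-\phi_{FB}(x_i^k,F_i(x^k))-\frac{t_k}{\lambda}(H_kd^k)_i\le2\rho.$$

Hence $F_i(x^{k+1})\le24\rho$. As $F_i(x^k)\le2\rho$, the claim follows.

Now take two points of one such segment whose first coordinates lie in $[0,1]$, and let $\Delta_i$ be the difference of the values of $s_i$ at these points. For $i\ge2$, we have $x_i=s_i-s_{i-1}$ and $F_i=s_i+s_{i-1}-2c_i$. The claim therefore gives $|\Delta_i|\ge|\Delta_{i-1}|-26\rho$.

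On the other hand,

$$s_i=c_i+|s_{i-1}-c_i|+\min\{x_i,F_i(x)\}\qquad(i\ge2).$$

Since $s_1\in[c_1,0]$ and $c_{i-1}=2c_i$, induction yields $s_i\in[c_i-24i\rho,\ 24i\rho]$ at both points. Consequently,

$$|\Delta_1|\le|\Delta_n|+26n\rho\le2^{1-n}\eta+74n\rho\le2^{2-n}\eta.$$

Since $s_1=-\eta x_1$, the first coordinate covers a part of $[0,1]$ of length at most $2^{2-n}$ in each iteration. For $k<2^{n-2}$, we thus have $x_1^k<1$ and $r(x^k)\ge-F_1(x^k)>\eta^2=r(x^0)/2$. □

The theorem covers both the monotone and the nonmonotone line search used in [8]. For the formulation proposed there, the effect does not depend on a small initial residual. Its gap equations vanish at $x^0=0$, so $\|\tilde\Phi(0)\|=2\lambda|F_1(0)|$, even after $q$ is multiplied by a positive constant. Rescaling $x$ and $\rho$ accordingly, the proof applies with $K=2$ and $r(x^0)=1$.

For problem (23), we have $R(x^*)\le4$ and $\chi(x^0)\ge2\eta^2$. With $\eta$ chosen as the largest admissible power of two, Algorithm 3.1 therefore halves the residual within $O(\sqrt n\,(n+\log K))$ iterations.

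## 5 Conclusions

A single least squares formulation, independent of the data, makes the damped Gauss-Newton method a polynomial iteration scheme for monotone linear complementarity problems. It attains the interior-point bound from every starting point, and the same construction works for linear semidefinite problems. Theorem 4.2 shows that appending locally Lipschitzian equations in $(x,F(x))$ to the Fischer-Burmeister system cannot achieve this. Corollary 3.4 shows that the local speed of the method in [8] can nevertheless be retained.

Several questions remain open. Our bound requires monotonicity and linearity. For nonlinear monotone problems we have proved only global convergence, and the $P_0$-problems treated in [8] are not covered. We have not analyzed rounding errors or inexact maximization in (2), and we report no numerical experiments. Finally, we do not know whether equations in closed form, or a square system, can have the property in Theorem 3.3.
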